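# A Dichotomy for DBSCAN with Floating-Point Distances under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast DBSCAN algorithms aim to return the same clusters as the quadratic algorithm that tests every pair of points. Their analyses assume exact distances, whereas programs usually add squared coordinate differences in floating-point arithmetic. We study the cost of reproducing the clusters that such a program computes, for round-to-nearest arithmetic and integer coordinates of $O(\log n)$ bits. First, in the plane, every evaluation order admits a deterministic near-linear algorithm when $MinPts$ is constant. Second, in every fixed dimension $d\ge3$, rounding a single square or partial sum makes the problem essentially quadratic. Under the Orthogonal Vectors Hypothesis, for every $\delta>0$ there is a precision $O(\log n)$ at which time $O(n^{2-\delta})$ is impossible. This contrasts with the near-linear bound known for exact distances in three dimensions. We complete the classification: under the same hypothesis, a truly subquadratic algorithm exists if and only if the data are planar or no square or proper partial sum is rounded.

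## 1 Introduction

DBSCAN [1] forms clusters by joining dense points that lie within distance $\epsilon$ of one another. Testing all pairs takes $O(n^2)$ time, and much work has gone into obtaining the same clusters faster.

For constant $MinPts$, the planar problem takes $O(n\log n)$ time [2], and every fixed dimension admits a subquadratic algorithm [3]. Huang, Ma, Liu and Liu [4] sought linear time with GriT-DBSCAN, whose cost depends on the number of pruning rounds needed to merge two grids. Cheng, Mo and Ding [5] recently achieved near-linear expected time in three dimensions.

These results treat the distance test as exact. A program rounds the squares and their sums. Rounding affects only pairs whose distance is very close to $\epsilon$, but one such pair can merge two clusters. One might expect that these borderline pairs can be handled at little extra cost. We show that this is true in the plane and, under a standard hypothesis, false in three dimensions.

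We say that a distance computation *rounds early* if it rounds a square or a partial sum other than the total. The usual loop does so, with or without fused multiply-add. For fixed $d\ge2$, round-to-nearest arithmetic and $O(\log n)$-bit integer coordinates, our contributions are the following.

- **A quadratic lower bound (Theorem 5).** Suppose that $d\ge3$ and the computation rounds early. Under the Orthogonal Vectors Hypothesis (OVH), and hence under SETH, for every $\delta>0$ there is a precision $O(\log n)$ at which one cluster cannot be distinguished from two in $O(n^{2-\delta})$ time. The bound extends to bichromatic closest pairs and minimum spanning trees.
- **A planar algorithm (Theorem 2).** For $d=2$, the clusters can be computed deterministically in $O(n\cdot MinPts+n\log^4n)$ time, with or without early rounding. The main tool is a near-linear search in two rounded Monge matrices.
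- **The remaining cases (Theorem 3).** If $d=2$ or there is no early rounding, a truly subquadratic algorithm exists for every $MinPts$. For $d=3$ without early rounding and with constant $MinPts$, the expected time is near-linear on a real RAM.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

### 2.1 Algorithms with Exact Distances

Grid-based algorithms [2]–[4] reduce DBSCAN to deciding whether two sets contain a pair within distance $\epsilon$. This takes $O(n^{2-2/(\lceil d/2\rceil+1)})$ time for $d\ge3$ [6], [7], and $O(n\operatorname{polylog}n)$ expected time for $d=3$ [5].

BLOCK-DBSCAN [8] alternates nearest-neighbor queries between the two sets. The FastMerging procedure of [4] makes this alternation exact by discarding points that have no partner. Its proved iteration bound grows as distances approach $\epsilon$, which is where rounding matters. Our Algorithm 1 borrows the pattern of alternating and discarding, but uses a different objective on each side.

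### 2.2 Lower Bounds

Gan and Tao [3] relate exact DBSCAN in dimension at least five to Hopcroft's problem, which suggests a barrier of $n^{4/3}$. Williams [9] and Chen [10] proved near-quadratic conditional bounds for bichromatic closest pair in slowly growing dimension. Saha, Xu and Ye [11] extended these to every efficiently constructible superconstant dimension. With exact distances, the algorithms above exclude such a bound in any fixed dimension.

### 2.3 Floating-Point Geometry

It is well known that rounding changes the answers of geometric programs [12], including nearest-neighbor libraries [13]. That literature studies the errors and how to avoid them. We ask how fast the rounded answer itself can be computed, and we know of no earlier classification of this kind.

## 3 Preliminaries

This section defines the problem and states the results that we use. Table 1 lists the main notation.

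**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $P,\ n,\ d$ | Data set, its size, and its dimension |
| $p,\ w$ | Precision and coordinate length, in bits |
| $\mathrm{fl}$ | Rounding to $p$ significant bits |
| $R_u$ | Rounding to a multiple of $u$ |
| $S(a,b)$ | Computed squared distance before its last rounding |
| $E,\ T$ | Thresholds for $\mathrm{fl}(S)$ and for $S$ |

### 3.1 Floating-Point Distances

Let $2\le p\le w$. A *float* is an integer $\mu2^e$ with integers $|\mu|<2^p$ and $e\ge0$. The map $\mathrm{fl}$ rounds to the nearest float, with ties to even. Coordinates are floats of absolute value below $2^w$. In the absence of overflow and underflow, scaling by a power of two brings any floating-point data into this form, with $w$ covering both the precision and the exponent range.

The map $\mathrm{fl}$ is odd and nondecreasing, fixes powers of two, and has relative error at most $2^{-p}$. For a power of two $u$, let $R_u$ round to the nearest multiple of $u$, with ties to the even multiple. This map is also odd and nondecreasing, and

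$$R_u(z+2u)=R_u(z)+2u. \tag{1}$$

A *binade* is either $\{0\}$, with spacing $1$, or an interval $[2^e,2^{e+1})$ with $e\ge0$ and spacing $u=\max\{1,2^{e-p+1}\}$. On the integers in the closure of a binade, $\mathrm{fl}=R_u$.

**Definition 1.** A *scheme* is a full binary tree with leaves $1,\dots,d$, where $d\ge2$. Its root is marked as rounding, and any other nodes may be marked as well. On points $a,b$, leaf $l$ computes $\mathrm{fl}(a_l-b_l)^2$, and an internal node adds the values of its children. A rounding node then applies $\mathrm{fl}$. We write $S(a,b)$ for the root value before its rounding. The scheme *rounds early* if some nonroot node rounds.

### 3.2 DBSCAN

**Definition 2.** Let $E\ge0$ be an $O(w)$-bit integer, representing $\epsilon^2$. Points $a,b$ are *neighbors* if $\mathrm{fl}(S(a,b))\le E$. Equivalently, $S(a,b)\le T$, where $T$ is the largest integer with $\mathrm{fl}(T)\le E$.

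Comparing a rounded square root with $\epsilon$ is a test of this form too, by monotonicity.

**Definition 3.** A *core point* has at least $MinPts$ neighbors, counting itself. The clusters correspond to the connected components of the neighbor graph on the core points. Every other point joins the cluster of a neighboring core point, or is noise if it has none.

The dimension and scheme are fixed. The input consists of $P$, $p$, $E$ and $MinPts$, and repeated points are allowed. Unless stated otherwise, we use a word RAM with $\Theta(w+\log n)$-bit words. *Truly subquadratic* means that one $\delta>0$ gives time $O(n^{2-\delta})$ for every bound $w=O(\log n)$.

### 3.3 Known Results

OVH states that for every $\delta>0$ there is a constant $c_0$ with the following property. No bounded-error algorithm decides in $O(n^{2-\delta})$ time whether two sets of $n$ Boolean vectors of length $c_0\log n$ contain an orthogonal pair, one vector from each set. It follows from randomized SETH [14].

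A *block* is a product $A\times B$. The *size* of a partition into blocks is the sum of $|A|+|B|$ over its blocks.

**Fact 1 (partition trees [15]).** For each fixed dimension there is a $\gamma\in(0,1)$ with the following property. Given two lists of at most $N$ vectors, their pairs can be partitioned into blocks on which the test $\langle f,g\rangle\le0$ is constant. The size and construction time are $O(N^{2-\gamma})$.

**Fact 2 ([5, Theorem 1 and Lemma 10]).** On a real RAM, a bichromatic closest pair of $N$ arbitrary points in $\mathbb R^3$ can be found in $O(N\operatorname{polylog}N)$ expected time.

**Fact 3 ([11, Lemma 3.1]).** There are constants $K_0,L_0,w_0$ with the following property. Let $\ell\ge1$ and $L\ge L_0$ be integers, and put $\Gamma=\lceil L^{K_0\ell\sqrt L}\rceil$. There are maps $\varphi,\varphi':\{0,1\}^{\ell}\to\{0,\dots,\Gamma-1\}^{w_0}$ and a set $\mathcal V\subseteq\{0,\dots,\Gamma\}$ with $|\mathcal V|\le\Gamma$ such that

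$$\langle \mathbf x,\mathbf y\rangle=0\iff\sum_{i=1}^L\langle\varphi(\mathbf x_i),\varphi'(\mathbf y_i)\rangle\in\mathcal V$$

for all Boolean vectors $\mathbf x,\mathbf y$ made of $L$ pieces $\mathbf x_i,\mathbf y_i$ of $\ell$ bits each.

## 4 The Proposed Algorithms

We first remove the rounding from the subtractions. We then describe the rounded planar disk, build grids adapted to it, and solve the merging problem. The last subsection treats arbitrary $MinPts$ and higher dimensions.

### 4.1 Separating the Subtractions

**Lemma 1.** Let $h\ge1$ be a power of two. The floats can be divided into at most five types with the following property. For each ordered pair of types there are integer maps $a\mapsto a'$ and $b\mapsto b'$, computable in constant time, such that for all $a,b$ of those types:

1. If $h\le a-b<2h$, then $\mathrm{fl}(a-b)=a'+b'$.
2. If $a-b<h$, then $\mathrm{fl}(a-b)$ and $a'+b'$ are both at most $h$.
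3. If $a-b\ge2h$, then both are at least $2h$.

*Proof.* Let $u$ be the spacing of $[h,2h)$. Call a float $a$ aligned if $u$ divides $2a$. Every float with $|a|\ge h/2$ is aligned. The type of an aligned float is its residue modulo $2u$, and the other floats form one further type.

If $a$ is aligned with residue $c$, then (1) gives $R_u(a-b)=(a-c)+R_u(c-b)$. If $b$ is aligned with residue $c$, then $R_u(a-b)=R_u(a-c)+(c-b)$. In either case take the two summands as $a'$ and $b'$. The claims follow because $R_u$ and $\mathrm{fl}$ are nondecreasing, agree on $[h,2h]$, and fix its endpoints.

If neither float is aligned, then $a-b<h$, and we take $a'=a$ and $b'=-b$. ∎

### 4.2 Constructing the Grids

Let $d=2$, and write $x=\mathrm{fl}(|a_1-b_1|)$ and $y=\mathrm{fl}(|a_2-b_2|)$. The neighbor test is

$$\rho_1(x^2)+\rho_2(y^2)\le T,$$

where each $\rho_l$ is $\mathrm{fl}$ or the identity. For the identity, we regard every binade as having spacing $1$. The accepted region is a staircase, which we divide into regular parts.

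**Definition 4.** A *flight* is given by integers $\alpha,\beta,K\ge0$ and $M\ge1$. We require the numbers $\alpha+kM$, for $0\le k\le K$, to lie in one binade, and likewise the numbers $\beta-kM$. The flight *accepts* $(a,b)$ if

$$x^2\le\alpha+kM\quad\text{and}\quad y^2\le\beta-kM\qquad\text{for some }k\in\{0,\dots,K\}. \tag{2}$$

**Lemma 2.** In $O(w)$ time one can construct $O(w)$ flights such that two points are neighbors exactly when some flight accepts them.

*Proof.* Let $\rho_l^*(v)$ be the largest integer $U$ with $\rho_l(U)\le v$. The test accepts exactly when $(x^2,y^2)$ lies in one of the rectangles

$$[0,\rho_1^*(v)]\times[0,\rho_2^*(T-v)],\qquad v=0,\dots,T.$$

Since $\rho_l$ is nondecreasing and fixes $0$ and all powers of two, $\rho_l^*(v)$ lies in the binade of $v$. If that binade has spacing $u$, then within it $\rho_l^*(v)$ depends only on $\lfloor v/u\rfloor$. By (1), it increases by $2u$ when $v$ does.

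Divide $[0,T]$ into $O(w)$ intervals on which $v$ and $T-v$ each stay in one binade. Fix an interval, with spacings $u_1\ge u_2$; the other case is symmetric. If $v$ is neither its first element nor a multiple of $u_1$, the rectangle of $v$ is contained in that of $v-1$.

The multiples of $u_1$ in the interval form at most two progressions with difference $M=2u_1$. Each gives a flight, because $2u_2$ divides $M$. The first element gives a flight with $K=0$. ∎

Fix a flight. Its thresholds $\sqrt{\alpha+kM}$ for $x$ either all lie in $[h_1,2h_1)$ for a power of two $h_1\ge1$, or all equal zero. In the latter case put $h_1=1$. Define $h_2$ in the same way for $y$, and partition the plane into half-open grids of size $h_1\times h_2$.

For the first coordinates of two points, there are three cases.

- If the points lie in the same column, then $x\le h_1$, and $x=0$ when $h_1=1$. Every threshold is met.
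- If their column indices differ by at least three, then $x\ge2h_1$ and no threshold is met. A zero threshold also fails whenever the columns differ.
- Otherwise the two columns determine the sign of $a_1-b_1$, and Lemma 1 applies with $h=h_1$.

The second coordinate behaves in the same way. Thus every pair inside a grid is accepted, and each grid needs to be compared with only $O(1)$ others.

After splitting by types, a comparison consists of $O(1)$ pairs of sets $A,B$. Their points carry integer vectors $(a^{(1)},a^{(2)})$ and $(b^{(1)},b^{(2)})$ for which (2) becomes

$$a^{(1)}+b^{(1)}\le\sqrt{\alpha+kM},\quad a^{(2)}+b^{(2)}\le\sqrt{\beta-kM}\qquad\text{for some }k\in\{0,\dots,K\}. \tag{3}$$

In a coordinate where the two grids have the same index, both entries are zero.

### 4.3 Merging Two Grids

#### 4.3.1 Motivation

A matrix $X$ is *Monge* if $X_{ij}+X_{i'j'}\le X_{ij'}+X_{i'j}$ whenever $i<i'$ and $j<j'$. In every submatrix, the position of the leftmost row minimum is nondecreasing in the row. The analogous statement holds for topmost column minima. Adding row and column constants preserves the Monge property.

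Condition (3) is monotone, so we keep only the distinct coordinatewise minimal vectors of $A$ and of $B$. Sort $A$ by increasing first entry and $B$ by decreasing first entry. Their second entries are then decreasing and increasing, respectively. With $z_+=\max\{z,0\}$, define

$$X_{ij}=\max\{(a_i^{(1)}+b_j^{(1)})_+^2-\alpha,\ 0\},\qquad Y_{ij}=\max\{(a_i^{(2)}+b_j^{(2)})_+^2-\beta,\ -KM\}.$$

Each matrix applies a convex function to the sums of two oppositely ordered sequences, so both are Monge. Condition (3) now reads

$$X_{ij}\le kM\le-Y_{ij}\qquad\text{for some }k\in\mathbb Z, \tag{4}$$

because the two maxima enforce $0\le k\le K$.

If $k$ could be real, it would suffice to minimize the Monge matrix $X+Y$. Instead we must examine $\lceil X/M\rceil+\lceil Y/M\rceil$, which need not be Monge. We first solve the case $k=0$ and then reduce to it. Below, $N$ is the number of rows plus columns, and entries are evaluated on demand in constant time.

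#### 4.3.2 Pruning Algorithm

We seek an entry that is nonpositive in both $X$ and $Y$. Initially all rows and columns are *live*. For any row $i$, let $J(i)$ be the leftmost live column minimizing $X_{ij}$. For any column $j$, let $I(j)$ be the topmost live row minimizing $Y_{ij}$.

Both maps are nondecreasing, so their composition has a fixed point. This is the simplest case of Tarski's theorem, as used for games by Topkis [16].

**Algorithm 1: CommonEntry**

1. If no live row or no live column remains, return no.
2. Find a row $i$ with $I(J(i))=i$, and set $j=J(i)$.
3. If $X_{ij}\le0$ and $Y_{ij}\le0$, return $(i,j)$.
4. If $X_{ij}>0$, delete row $i$. Otherwise delete column $j$.
5. Return to step 1.

**Lemma 3.** For Monge matrices $X,Y$, Algorithm 1 finds a common nonpositive entry, or reports that none exists, in $O(N\log^3N)$ time.

*Proof.* The selected row and column are live. If $X_{ij}>0$, then $X$ is positive on every live entry of row $i$. If $Y_{ij}>0$, then $Y$ is positive on every live entry of column $j$. No deletion loses a solution, and there are at most $N$ rounds.

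Put $H=I\circ J$. Binary search finds a fixed point by maintaining a range of rows that $H$ maps into itself. At the middle row $i$, it keeps the rows after $i$ if $H(i)>i$, and the rows before $i$ if $H(i)<i$.

To evaluate $J$, use a balanced binary tree on the columns, in the manner of [17]. Consider a node whose children both contain live columns. The rows whose leftmost live minimum within the node belongs to its left child form a prefix. Store the length of this prefix, and mark subtrees with no live column.

A query descends the tree in $O(\log N)$ time. A stored length can be computed in $O(\log^2N)$ time by binary search, querying both children at each step. Bottom-up construction therefore takes $O(N\log^2N)$ time, and a deletion takes $O(\log^3N)$ time. A second tree handles $I$. ∎

#### 4.3.3 Complexity Analysis

To determine $k$, we place a matrix of the form $\xi_i+\xi'_j$ between the two bounds in (4), up to a row correction. The existence of such a matrix is an instance of Frank's discrete separation theorem [18]. We need a fast construction.

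**Lemma 4.** Let $X,Y$ be integer Monge matrices, and put $z_i=\min_j(X_{ij}+Y_{ij})$. In $O(N)$ time one can compute the $z_i$ and integers $\xi_i,\xi'_j$ such that

$$z_i-Y_{ij}\le\xi_i+\xi'_j\le X_{ij}\qquad\text{for all }i,j.$$

*Proof.* Matrix searching [19] finds the $z_i$ and their leftmost columns $j_1\le j_2\le\cdots$. For each row $i$ except the last, put

$$f_i(j)=X_{i+1,j}-X_{ij},\qquad g_i(j)=Y_{i+1,j}-Y_{ij},\qquad\Delta_i=z_{i+1}-z_i.$$

Both functions are nonincreasing. Their sum is at least $\Delta_i$ at $j_i$ and at most $\Delta_i$ at $j_{i+1}$. Let $c_i$ be the last column in $[j_i,j_{i+1}]$ where the sum is at least $\Delta_i$. The $c_i$ are nondecreasing.

If equality holds at $c_i$, put $\mu_i=f_i(c_i)$ and $\nu_i=g_i(c_i)$. Otherwise $c_i<j_{i+1}$, and we can choose integers

$$\mu_i\in[f_i(c_i+1),f_i(c_i)],\qquad\nu_i\in[g_i(c_i+1),g_i(c_i)]$$

with sum $\Delta_i$. In both cases $f_i(j)\ge\mu_i$ and $g_i(j)\ge\nu_i$ for $j\le c_i$, and both inequalities are reversed for $j>c_i$.

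Set $\xi_1=0$, $\xi_{i+1}=\xi_i+\mu_i$ and $\eta_i=z_i-\xi_i$. Then $\eta_{i+1}=\eta_i+\nu_i$. For a column $j$, let $r$ be the first row with $c_r\ge j$, or the last row if there is none. As functions of $i$, both $X_{ij}-\xi_i$ and $Y_{ij}-\eta_i$ are nonincreasing up to $r$ and nondecreasing afterwards.

Put $\xi'_j=X_{rj}-\xi_r$. The right inequality follows at once. The left one follows from

$$Y_{ij}-\eta_i\ \ge\ Y_{rj}-z_r+\xi_r\ \ge\ -X_{rj}+\xi_r=-\xi'_j.$$

All the indices are found by monotone scans. ∎

**Theorem 1.** Let $X,Y$ be integer Monge matrices with constant-time access, and let $M\ge1$ be an integer. In $O(N\log^3N)$ time one can find an entry satisfying (4), or report that none exists.

*Proof.* If some $z_i\le-M$, the interval $[X_{ij_i},-Y_{ij_i}]$ has length at least $M$ and contains a multiple of $M$.

Otherwise Lemma 4 shows that every solution satisfies $\xi_i+\xi'_j\le kM<\xi_i+\xi'_j+M$. Hence $k$ equals

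$$k^{(c)}_{ij}=\lfloor\xi_i/M\rfloor+\lfloor\xi'_j/M\rfloor+c$$

for some $c\in\{0,1,2\}$. For each $c$, run Algorithm 1 on the Monge matrices $X-Mk^{(c)}$ and $Y+Mk^{(c)}$. Any entry that it returns satisfies (4). ∎

### 4.4 Overall Algorithm

**Algorithm 2: Planar floating-point DBSCAN**

1. Identify the core points, and construct the flights of Lemma 2.
2. For each flight, place the core points in its grids. Link the points of each grid to one representative.
3. For each flight, apply Theorem 1 to every nearby pair of grids, split by types. Link the pairs that it finds.
4. Compute the connected components, and assign the noncore points.

**Theorem 2.** For $d=2$ and every scheme, floating-point DBSCAN can be solved deterministically in $O(n\cdot MinPts+wn\log^3n)$ time.

*Proof.* We identify core points as in [2]. In any fixed dimension, $S(a,b)$ is within a constant factor of $\|a-b\|_\infty^2$. There is therefore a cubical grid partition in which points of one grid are neighbors, and all their neighbors lie in $O(1)$ surrounding grids. When $T$ is small, side length one suffices. Sorting finds the nonempty grids and their surroundings.

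A grid with at least $MinPts$ points contains only core points. For every point of a smaller grid, we evaluate the floating-point test against all surrounding points. Each point is the target of $O(MinPts)$ such tests. These tests also find all neighbors of the noncore points.

Every link joins neighboring core points. Conversely, every such pair is accepted by some flight. Its points either share a grid of that flight or lie in two grids that step 3 links. The components are therefore correct.

For each of the $O(w)$ flights, a point takes part in $O(1)$ calls to Theorem 1. This gives the time bound. ∎

### 4.5 Arbitrary MinPts and Higher Dimensions

**Lemma 5.** Let $w=O(\log n)$. In $O(n\operatorname{polylog}n)$ time, $P\times P$ can be partitioned into blocks of total size $O(n\operatorname{polylog}n)$ with the following property. In each block and each coordinate $l$, the binade of $|a_l-b_l|$ is fixed, and

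$$\mathrm{fl}(|a_l-b_l|)=a^{(l)}+b^{(l)}$$

for integers that depend only on the block and the respective point.

*Proof.* There are $O(w^d)$ choices of signs and binades. For each choice, the partners of a point lie in an axis-parallel box. Query a range tree [20] with these boxes, and group the queries by canonical subset. This gives blocks of total size $O(n\log^dn)$ per choice. Split each block by the types of Lemma 1. For the binade $\{0\}$, use $a^{(l)}=b^{(l)}=0$. ∎

**Theorem 3.** Let $w=O(\log n)$.

1. If $d=2$ or the scheme does not round early, floating-point DBSCAN takes $O(n^{2-\delta_d})$ time for every $MinPts$, where $\delta_d>0$ depends only on $d$.
2. If $d=3$ and the scheme does not round early, it takes $O(n\cdot MinPts+n\operatorname{polylog}n)$ expected time on a real RAM.

*Proof.* For part 1, we refine the partition of Lemma 5 until the neighbor relation is constant on each block. Neighbor counts, components and noncore assignments can then be computed in time linear in its size. In particular, a block of neighbors with core points on both sides connects all its core points.

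A *bilinear test* on a block has the form $\langle F(a),G(b)\rangle\le0$ in constant dimension. Here $F$ and $G$ are computable in constant time and may depend on the block.

Suppose that the current partition has size $O(n^{2-\gamma'})$, and choose one test per block. For a block $A\times B$, put $s=\min\{|A|,|B|\}$, cut its larger side into groups of at most $s$ points, and apply Fact 1. By Hölder's inequality, the time and new size are at most a constant times

$$\sum|A||B|s^{-\gamma}\le\Big(\sum|A||B|\Big)^{1-\gamma}\Big(\sum|A||B|/s\Big)^{\gamma}=O(n^{2-\gamma\gamma'}).$$

It thus suffices to use a constant number of refinements.

Without early rounding, the neighbor test is $\sum_l(a^{(l)}+b^{(l)})^2\le T$, which is one bilinear test.

Now let $d=2$. In each block, $x$ is identically zero or lies in a fixed interval $[h,2h]$, and the same holds for $y$. Two tests confine $x^2$ and $y^2$ to closures of binades, so that $S=R_{u_1}(x^2)+R_{u_2}(y^2)$. By symmetry assume $u=u_1\ge u_2$. Since $|S-x^2-y^2|\le u$, two more tests settle every block except those on which

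$$|x^2+y^2-T|\le u\qquad\text{for all pairs}. \tag{5}$$

Fix a pair $(a_0,b_0)$ in such a block. We claim that

$$|x^2(a,b)-x^2(a,b_0)-x^2(a_0,b)+x^2(a_0,b_0)|\le4u. \tag{6}$$

Put $\sigma_l=a^{(l)}-a_0^{(l)}$ and $\tau_l=b^{(l)}-b_0^{(l)}$. The left side of (6) is $|2\sigma_1\tau_1|$, and (5) gives $|2\sigma_1\tau_1+2\sigma_2\tau_2|\le4u$. This proves the claim unless the two products have opposite signs.

In that case $\sigma_1\sigma_2>0$ or $\tau_1\tau_2>0$; by symmetry assume the former. Since $x,y\ge0$, replacing $a_0$ by $a$ moves $x^2$ and $y^2$ in the same direction. By (5), it changes $x^2$ by at most $2u$, both at $b$ and at $b_0$. This proves (6).

Define

$$\Lambda(a,b)=2u\left\lfloor\frac{x^2(a,b_0)-x^2(a_0,b_0)}{2u}\right\rfloor+2u\left\lfloor\frac{x^2(a_0,b)}{2u}\right\rfloor.$$

By (6), $x^2-\Lambda\in[-4u,8u]$. By (1), $S=R_u(x^2-\Lambda)+R_{u_2}(y^2+\Lambda)$. The first term takes at most thirteen values, so a constant number of bilinear tests fixes it. One more test decides whether $S\le T$.

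For part 2, identify the core points with the cubical grids in the proof of Theorem 2. For each nearby pair of grids, apply Lemma 5 to their core points and retain the pairs between the two grids. In a block, $S$ is the exact squared distance between $(a^{(l)})_l$ and $(-b^{(l)})_l$. Fact 2 therefore decides whether the grids merge. ∎

## 5 The Lower Bound

### 5.1 Motivation

Inequality (6) explains why the plane is tractable. When all distances between two sets are nearly equal, $x^2$ is almost a function of $a$ plus a function of $b$.

This fails in three dimensions. We use the classical configuration of red points on a circle and blue points on its axis, with the blue points very close to the center. All red–blue distances are nearly equal. If the axis is tilted, however, the individual squares contain large cross terms that cancel in the sum. Rounding one square exposes the middle bits of such a product, and these bits can encode a long inner product.

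### 5.2 Constructing the Points

Let $D,W\ge1$ and $f,g\in\{-W,\dots,W\}^D$. Let $Q$ be the least power of two with $Q\ge64DW^2$, and put $m=Q^{D+1}$. Take any precision $p\ge10\log_2m+1$, and set

$$u=2^{p-1}\ge m^{10},\qquad\omega=u/Q.$$

Note that $u/m\le\omega/64$. The binade $[u^2,2u^2)$ has spacing $u$. Let $E$ be any float with

$$u^2(1+3m^{-2})\le E\le u^2(1+4m^{-2}). \tag{7}$$

Both endpoints are floats.

Using the standard Kronecker substitution, define

$$s=\Big(1+8\sum_{i=1}^Df_iQ^i\Big)\bmod m,\qquad t=\Big((Q/2-2)Q^D+\sum_{j=1}^Dg_jQ^{D-j}\Big)\bmod m.$$

In the product, terms with exponent greater than $D$ vanish modulo $m$. Each smaller exponent has a coefficient of absolute value at most $8DW^2$. Consequently

$$st\equiv\big(Q/2-2+8\langle f,g\rangle\big)Q^D+r\pmod m,\qquad|r|\le16DW^2Q^{D-1}\le Q^D/4. \tag{8}$$

The **red point** of $f$ is $(m\lambda,\lambda,z)$, where

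$$\lambda=\frac um+\frac{su}{2m^4},\qquad Z=E-(m^2+1)\lambda^2,\qquad z=\lfloor\sqrt Z\rfloor.$$

The **blue point** of $g$ is $(-\theta,m\theta,0)$, where $\theta$ is the largest integer satisfying

$$\theta\equiv m^2t\pmod{m^3},\qquad\theta\le\theta^*:=\sqrt{\frac{u-4\omega}{m^2+1}}.$$

It remains to place these three coordinates in the scheme. Choose a rounding nonroot node $v$ with no rounding node strictly between it and the root. Put the first coordinate at a leaf of the subtree of $v$, the second at a leaf outside that subtree, and the third at any other leaf. Set all remaining coordinates to zero.

**Theorem 4.** Let $d\ge3$, and let the scheme round early. The constructed coordinates are integers of absolute value below $2^p$. Any two points of the same color are neighbors. The red point of $f$ and the blue point of $g$ are neighbors if and only if $\langle f,g\rangle=0$.

*Proof.* We begin with the sizes of the parameters. Since $u\le m\lambda\le u(1+m^{-2}/2)$, we have

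$$u^2\le(m^2+1)\lambda^2\le u^2(1+3m^{-2}).$$

Hence $0\le Z\le4u^2/m^2$. The number $\lambda$ is a multiple of $u/(2m^4)$, so $u$ divides $\lambda^2$. It also divides $E$. Thus

$$u\mid Z,\qquad0\le z\le2u/m,\qquad0\le Z-z^2\le4u/m. \tag{9}$$

Next, $\sqrt u/(2m)\le\theta^*\le\sqrt u/m$ and $0\le\theta^*-\theta<m^3$. It follows that $\theta\ge0$ and

$$0\le u-4\omega-(m^2+1)\theta^2\le4m^4\sqrt u\le4u/m. \tag{10}$$

All coordinates and all coordinate differences are integers of absolute value below $2u=2^p$, so the subtractions are exact. Two points of the same color differ in at most three coordinates, by at most $u/2$ in each. Their computed squared distance is at most $u^2\le E$.

For a red–blue pair, the nonzero differences are among

$$x=m\lambda+\theta\ge u,\qquad y=\lambda-m\theta\in[0,2u/m],\qquad z.$$

The cross terms cancel in $x^2+y^2=(m^2+1)(\lambda^2+\theta^2)$. By (10),

$$\big|x^2+y^2+Z-(E+u-4\omega)\big|\le4u/m. \tag{11}$$

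We next compute $x^2$ modulo $u$. We have $2m\lambda\theta=2u\theta+su\theta/m^3\equiv ust/m\pmod u$. Also $u\mid\lambda^2$ and $\theta^2\le u/m^2\le\omega/4$. Together with (8), this gives $x^2\equiv\psi\pmod u$, where

$$\psi=u/2+\big(8\langle f,g\rangle-2\big)\omega+e_0,\qquad|e_0|\le\omega/2. \tag{12}$$

Since $|8\langle f,g\rangle|\le Q/8$, we obtain $\omega<|\psi-u/2|<u/4$. In particular, $x^2$ is at distance more than $\omega$ from every odd multiple of $u/2$.

Now follow the computation along the path from the leaf of $x$ to the root. Every value on this path lies in $[u^2,2u^2)$, where rounding is $R_u$. Values off the path are at most $9u^2/m^2$. At most three roundings off the path are inexact: one of $y^2$, one of $z^2$, and one of their sum. Each has error at most $5u/m^2$, so their total error is at most $u/m$.

Within the subtree of $v$, the only possible nonzero addition to the path is the computed value of $z^2$. By (9), this value is $Z+e$ with $|e|\le5u/m<\omega$. Because $u\mid Z$ and $x^2$ is far from a tie,

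$$R_u(x^2+Z+e)=R_u\big(R_u(x^2)+Z+e\big)=R_u(x^2)+Z.$$

Thus $v$ outputs $R_u(x^2)+Z$ if its subtree contains the third coordinate, and $R_u(x^2)$ otherwise. No later node on the path rounds before the root. In both cases $|S-R_u(x^2)-y^2-Z|\le5u/m$. By (11),

$$S=E+u-4\omega+\big(R_u(x^2)-x^2\big)+e_1,\qquad|e_1|\le9u/m<\omega/2. \tag{13}$$

The floats $E$ and $E+u$ are consecutive, so it remains to compare $S$ with $E+u/2$.

If $\langle f,g\rangle\ge1$, then $\psi>u/2$ and $x^2$ rounds upward. Hence $S>E+u-5\omega>E+u/2$, and the pair is rejected.

If $\langle f,g\rangle\le0$, then $R_u(x^2)-x^2=-\psi$. Equations (12) and (13) give

$$S-(E+u/2)=\big(-2-8\langle f,g\rangle\big)\omega+e_1-e_0.$$

This is negative when $\langle f,g\rangle=0$ and positive when $\langle f,g\rangle\le-1$. ∎

### 5.3 Complexity Analysis

Applied directly to Boolean vectors of length $O(\log n)$, Theorem 4 gives a reduction with precision $O(\log n\log\log n)$. We use Fact 3 only to remove the last factor. Enumerating inner-product values and combining equations by squaring are techniques from [9], [10].

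**Theorem 5.** Assume OVH. Fix $d\ge3$, a scheme that rounds early, and any constant $MinPts$. For every $\delta>0$ there is a constant $c$ such that no bounded-error algorithm solves floating-point DBSCAN with $p=w=\lceil c\log n\rceil$ in $O(n^{2-\delta})$ time. This holds even for distinguishing one cluster from two when every point is a core point.

*Proof.* We may assume $\delta<1$. Let $c_0$ be the constant that OVH gives for $\delta/2$, and take two sets of $n$ Boolean vectors of length $c_0\log n$. Choose a constant $L\ge L_0$ with

$$c_0K_0\frac{\log L}{\sqrt L}\le\frac\delta4,$$

and put $\ell=\lceil\frac12\log\log n\rceil$. Logarithms are binary.

We find the maps of Fact 3 by exhaustive search. There are at most $\Gamma^{2w_02^\ell}=n^{o(1)}$ candidates. For each candidate, take $\mathcal V$ to be the set of values attained on orthogonal pairs. The required properties can be checked in polylogarithmic time, because there are only $2^{2\ell L}$ pairs.

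Pad each input vector and cut it into $q=\lceil c_0\log n/(\ell L)\rceil$ groups of $L$ pieces. For a tuple $(v_1,\dots,v_q)\in\mathcal V^q$, consider

$$\sum_{k=1}^q\Big(\sum_{i=1}^L\langle\varphi(\mathbf x_{k,i}),\varphi'(\mathbf y_{k,i})\rangle-v_k\Big)^2. \tag{14}$$

The vectors $\mathbf x,\mathbf y$ are orthogonal exactly when (14) vanishes for some tuple. There are at most $\Gamma^q\le n^{\delta/4+o(1)}$ tuples.

For a fixed tuple, expanding the squares expresses (14) as $\langle f(\mathbf x),g(\mathbf y)\rangle$. The dimension and entry bound satisfy

$$D=q(w_0L+1)^2=O(\log n/\log\log n),\qquad W=\Gamma^2=(\log n)^{O(1)}.$$

Thus $\log m=(D+1)\log Q=O(\log n)$, and Theorem 4 applies once $c$ is a sufficiently large constant. It produces $2n$ points in $O(n\operatorname{polylog}n)$ time.

For $n\ge MinPts$, all these points are core points. They form one cluster if (14) vanishes for some pair, and two clusters otherwise. Run the supposed algorithm for every tuple, with $O(\log n)$ repetitions to reduce the error. This solves the Boolean instance in $n^{2-3\delta/4+o(1)}$ time, contradicting the choice of $c_0$. ∎

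**Remark 1.** Under the same assumptions, the bound holds for a bichromatic closest pair and for a minimum spanning tree with weights $\mathrm{fl}(S)$. Either one reveals whether a red–blue pair has weight at most $E$.

**Remark 2.** Theorem 5 also covers programs that take $\epsilon$ as input. Choose $\epsilon=u(1+7/(4m^2))$. Whether the program compares with $\mathrm{fl}(\epsilon^2)$ or takes a rounded square root, its effective float threshold is within $2u$ of $\epsilon^2$ and satisfies (7).

**Remark 3.** The lower bound is asymptotic, with precision growing as $\log n$. It gives no running-time bound at a fixed precision such as $p=53$. For fixed $w$, one can merge duplicates and test the remaining pairs in $O(n)+2^{O(dw)}$ time. Under its assumptions, Theorem 5 rules out time $2^{o(w)}n^{2-\delta}$. It also does not apply when the squares and sums are all exact, as they are in double precision for the integer range $[0,10^5]$ and dimensions used in [4].

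## 6 Conclusions

We classified DBSCAN with floating-point sums of squared differences, for fixed $d\ge2$, round-to-nearest arithmetic and $O(\log n)$-bit integer coordinates. Under OVH, a truly subquadratic algorithm exists exactly when $d=2$ or the scheme does not round early.

For constant $MinPts$, the planar problem is near-linear for every scheme. In three dimensions, exact accumulation of the squares permits near-linear expected time on a real RAM, whereas one early rounding makes the all-pairs algorithm essentially optimal under OVH. The classification does not cover programs that compute distances from norms and inner products.
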